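# A conservation law for memory retrieval in dilute Hopfield networks, and the optimality of degree exponent two

Claude

*Autonomous unpublished manuscript*

## Abstract

Replica calculations suggest that hubs let a Hopfield network hold more memories at the price of retrieval errors, most strikingly when the degree exponent is close to two. We determine this trade-off exactly for *dilute* networks. These are arbitrary graphs whose mean degree diverges, which have few four-cycles, and whose synapses do not concentrate on a vanishing fraction of the neurons. The number of patterns is proportional to the mean degree, and retrieval means thermal equilibrium under a weak noisy cue. We identify a temperature that asymptotically minimizes the mean-square error of almost every neuron, and we solve the model at that temperature, neuron by neuron. The solution obeys a conservation law. With one fixed retrieval score, comparable to the squared overlap, the area under the forgetting curve is $1/(2\ln2)$ per synapse for every dilute architecture. Consequently, the best efficiency that can be maintained while the load varies by a factor $R$ is $(1+o(1))/(2\ln2\,\ln R)$ as $R\to\infty$. Networks with degree exponent two attain it, and any dilute network that comes within a factor $R^{o(1)}$ of it has this exponent over a corresponding range of degrees.

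## Introduction

The Hopfield model [1] stores binary patterns in Hebbian synapses. On the fully connected network, replica theory predicts nearly perfect retrieval up to a critical load and a collapse beyond it [2]. Brain networks are sparse and heterogeneous, and some functional networks have degree exponent $\gamma$ close to two [3]. It is therefore natural to ask what a memory gains from its wiring.

Kim, Park and Kahng [4] studied this question on scale-free networks with a replica-symmetric calculation. In their solution the collapse turns into a gradual growth of errors as $\gamma\to2$. They proposed homogeneous wiring for accurate recall, and $\gamma\simeq2$ for a wide range of loads. Earlier, Pérez Castillo et al. [5] found that heavy tails enlarge the retrieval phase but reduce the overlaps, and left open whether this is a real gain. A study of transient dynamics favored equal degrees [6]. To decide between architectures, one needs a solution that is not tied to a particular random graph ensemble.

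Rigorous work on diluted Hopfield networks has given sufficient conditions for accurate retrieval, on Erdős–Rényi graphs [7] or under spectral and minimum-degree assumptions [8,9]. The power-law results of Löwe and Vermet [9] require $\gamma>3$. The free energy of the fully connected model was recently identified in [10]. In physics, the extremely diluted model has long been related to a Sherrington–Kirkpatrick model with ferromagnetic bias [11]. On its Nishimori line [12], the latter is an inference problem, which has been solved for homogeneous couplings [13] and for block-type profiles [14]. Non-convex spin glasses with finitely many species are treated in [15], and general sparse variance profiles at high temperature in [16].

Here we treat the Hopfield model itself, with all its binary patterns, on any dilute graph. We assume no randomness, expansion, regularity or block structure of the graph, and we do not assume that only one pattern condenses. Theorem 1 gives the overlaps at an optimal temperature. Theorem 2 shows that wiring moves memory between neurons and between loads while leaving the total unchanged. Theorem 3 turns the design proposal of [4] into an optimality theorem within this class, with a sharp constant and a converse.

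## Results

### Model

#### Hopfield model with a cue

Let $G$ be a simple graph with $N$ neurons, $L$ edges, adjacency matrix $A$, degrees $k_i$ and mean degree $K=2L/N$. The $p$ patterns $\xi^1,\dots,\xi^p$ have independent uniform entries $\pm1$. The energy of $s\in\{\pm1\}^N$ is

$$
\mathcal H(s)=-\frac1p\sum_{(i,j)\in G}\sum_{\mu=1}^p\xi_i^\mu\xi_j^\mu s_is_j-\sum_i\big(c\,\xi_i^1+\sqrt c\,z_i\big)s_i. \tag{1}
$$

The $z_i$ are independent standard Gaussians. The last term is a noisy cue for the first pattern, and its strength $c$ tends to zero after $N\to\infty$.

We write $\langle\cdot\rangle$ for the Gibbs average at temperature $T$. At $T=0$ it is evaluation at the ground state, which is almost surely unique for $c>0$. Our $T=1$ corresponds to $T=p/K$ in the normalization of [4]. The overlap and the mean-square error of neuron $i$ are

$$
m_i=\mathbb E\,\xi_i^1\langle s_i\rangle,\qquad e_i=\mathbb E\big(\xi_i^1-\langle s_i\rangle\big)^2,
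$$

where $\mathbb E$ averages over the patterns and the cue, with the graph fixed.

#### Dilute networks

A sequence of graphs is **dilute** if $K\to\infty$ and the following two conditions hold.

- **(D1)** $\displaystyle\lim_{D\to\infty}\limsup_{N\to\infty}\frac1{NK}\sum_ik_i\mathbf 1\{k_i>DK\}=0$.
- **(D2)** For every fixed $D$, the neurons of degree at most $DK$ span $o(NK^3)$ four-cycles.

Examples are hypercubes and, when $1\ll K\ll N$, the Chung–Lu and static models with any fixed $\gamma>2$. Dilute graphs may be bipartite, modular or disconnected. The complete graph violates (D2).

Throughout, $p=\lceil\alpha K\rceil$ for a fixed **load** $\alpha>0$.

### Exact solution

#### The overlaps

Let $Z$ be a standard Gaussian. Define

$$
\psi(y)=\mathbb E\tanh(y+\sqrt yZ),\qquad S(q)=\frac1{2\ln2}\int_0^q\psi^{-1}(u)\,du .
$$

The **retrieval score** $S$ increases continuously from $S(0)=0$ to $S(1)=1$, and

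$$
q^2/(4\ln2)\le S(q)\le q^2. \tag{2}
$$

It is thus within constant factors of the information in a bit recalled with overlap $q$. Let $q=q(p)\in[0,1]^N$ be the largest solution of

$$
q_i=\psi\Big(\frac1p\sum_jA_{ij}q_j\Big),\qquad i=1,\dots,N. \tag{3}
$$

**Theorem 1.** *Consider a dilute sequence and a load $\alpha>0$.*

*(a) At $T=1$,*
$$
\lim_{c\downarrow0}\limsup_{N\to\infty}\frac1N\sum_i\Big(|m_i-q_i|+|e_i-(1-q_i)|\Big)=0 .
$$
*Moreover, for $c=0$,*
$$
\mathbb E\ln\sum_se^{-\mathcal H(s)}=\frac1{2p}\sum_{(i,j)\in G}(1+q_iq_j)+\ln2\sum_i\big(1-S(q_i)\big)+o(N).
$$

*(b) No other temperature gives smaller mean-square errors. For every fixed $T\ge0$,*
$$
\lim_{c\downarrow0}\limsup_{N\to\infty}\frac1N\sum_i(1-q_i-e_i)_+=0 .
$$

#### The conservation law

The **efficiency** of the network is its total score over all neurons and patterns, per synapse:

$$
\eta_N(\alpha,c,T)=\frac pL\sum_iS\big((1-e_i)_+\big).
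$$

Call a dilute sequence *convergent* if there is a function $\eta$ such that $\lim_{c\downarrow0}\limsup_N|\eta_N(\alpha,c,1)-\eta(\alpha)|=0$ for every $\alpha>0$.

**Theorem 2.** *On every finite graph, with $p$ regarded as a real parameter in (3),*

$$
\sum_i\int_0^\infty S\big(q_i(p)\big)\,dp=\frac L{2\ln2}. \tag{4}
$$

*Every dilute sequence has a convergent subsequence, and every convergent dilute sequence satisfies*

$$
\int_0^\infty\eta(\alpha)\,\frac{d\alpha}\alpha=\frac1{2\ln2}. \tag{5}
$$

*For such a sequence, $\limsup_{c\downarrow0}\limsup_N\eta_N(\alpha,c,T)\le\eta(\alpha)$ for all $\alpha>0$ and $T\ge0$.*

The $i$th integral in (4) is the area under the forgetting curve of neuron $i$. It would equal the neuron's capacity if the neuron recalled perfectly up to some load and failed afterwards. The sum of these areas depends only on the number of synapses.

#### Error rates on scale-free networks

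Following [4], join each pair $i,j$ independently with probability $1-e^{-NKw_iw_j}$, where $\sum_iw_i=1$. Suppose that $K\to\infty$, $K=o(N)$, and the empirical law of the $Nw_i$ tends to that of a variable $W>0$ with $\mathbb EW=1$. For both the Chung–Lu and the static model, $W$ is Pareto with density proportional to $w^{-\gamma}$.

**Corollary.** *At $T=1$, as $N\to\infty$ and then $c\downarrow0$, the weighted overlap $\sum_iw_im_i$ tends in probability to the largest root $m(\alpha)$ of*
$$
m=\mathbb E\big[W\psi(Wm/\alpha)\big].
$$
*The efficiency tends to $2\alpha\,\mathbb ES(\psi(Wm/\alpha))$. The root is positive exactly when $\alpha<\mathbb EW^2$, and hence at every load if $2<\gamma\le3$. For every law of $W$, the error rate $n_e=(1-m)/2$ satisfies*

$$
\int_0^\infty n_e(\alpha)\big(1-n_e(\alpha)\big)\frac{d\alpha}{\alpha^2}=\ln2 . \tag{6}
$$

In particular, two distinct error curves must cross. A gain at high load is paid for exactly by errors at other loads.

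#### The exponent two

Suppose that the load is known only up to a factor $R>1$. For a convergent dilute sequence and $a>0$, put $\eta_*=\inf_{a\le\alpha\le Ra}\eta(\alpha)$.

**Theorem 3.** *(a) Every convergent dilute sequence satisfies*
$$
\eta_*\le\frac1{2\ln2\,(1+\ln R)} .
$$

*(b) As $R\to\infty$, this bound is attained up to a factor $1-o(1)$, for a suitable $a$, by modular networks whose limiting degree density is proportional to $k^{-2}$ between two cutoffs. Chung–Lu networks with a density of this form attain a fraction $\frac12-o(1)$ of the bound.*

*(c) Conversely, if $\eta_*>0$, then for all $w\in[a\eta_*/4,\;Ra\eta_*/4]$,*
$$
\frac{\eta_*^2}{16\,w}\le\liminf_N\frac{\#\{i:k_i\ge wK\}}N\le\limsup_N\frac{\#\{i:k_i\ge wK\}}N\le\frac1w .
$$

If $\eta_*\ge R^{-o(1)}$, part (c) says that the cumulative degree distribution equals $w^{-1}$, up to a factor $R^{o(1)}$, over a range of ratio $R$. In this sense $\gamma=2$ is forced.

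## Conclusion and Discussion

In dilute Hebbian networks, heterogeneity spreads a fixed amount of retrieval over a wider range of loads. The exponent two is special because it assigns equally many synapses to each logarithmic scale of degree.

This supports the qualitative picture of [4], with one change of scale: our load is $p/K$, whereas theirs is $p/N$. The distinction matters. The couplings take at most $(p+1)^L$ values, so they hold at most $(L/p)\log_2(p+1)$ bits about each pattern. For fixed $K$ and $p$ proportional to $N$, this is only $O(\log N)$.

Equation (4) is related to the area theorems of estimation and coding theory [17], and resembles the sum rules for short-term memory in linear networks [18]. The score has a meaning in those terms. Let $I(p)$ be the mean-field information, in bits, about a pattern observed along the edges through Gaussian noise of variance $p$. The computation in Section 7 amounts to $\frac d{dp}(pI)=\sum_iS(q_i)$.

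Our results concern equilibrium and say nothing about relaxation times. Away from $T=1$ we prove only a bound on the errors. Bounded mean degree and graphs with many four-cycles are not covered.

## Methods

After removing the largest hubs, we split the adjacency matrix into a part of low rank and a part of small norm. The cross-talk carried by the second part acts as Gaussian noise. The first part still permits mixtures of patterns that vary across the graph, and the main task is to show that these cannot raise $\mathbb E\ln\sum_se^{-\mathcal H}$ at leading order.

We do this with a maximum principle in which each neuron has its own fields. The use of contact points comes from Mourrat [19]. At such a point we derive two identities of Ghirlanda–Guerra type [20]. They give the required sign using only that $A$ has nonnegative entries. The comparison of mixed and pure fields by concavity also appears in [10]. A belief-propagation estimator supplies the matching lower bound.

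We use three standard inequalities [21,22], in which $C$ is an absolute constant.

- **Hanson–Wright.** For a vector $x$ of independent signs and any matrix $M$,
$$\mathbb P\big(|x^{\mathsf T}Mx-\operatorname{tr}M|>t\big)\le2\exp\big[-C^{-1}\min\big(t^2/\|M\|_F^2,\;t/\|M\|\big)\big].$$
- **Talagrand.** A convex $\lambda$-Lipschitz function of independent signs is sub-Gaussian about its mean, with variance proxy $C\lambda^2$.
- **Log-Sobolev.** If a smooth function $f$ of independent signs and standard Gaussians is convex in each sign separately, then $\operatorname{Ent}(e^f)\le C\,\mathbb E[|\nabla f|^2e^f]$.

# Supporting information

Below, $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ the operator norm. Functions act on vectors coordinatewise. Constants $C$ never depend on $N$.

## 1. The mean-field equations

If $X$ is Gaussian with mean $h\ge0$ and variance $y>0$, then $\mathbb E[\operatorname{sgn}X\mid|X|]=\tanh(h|X|/y)$. Hence

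$$
\mathbb E\tanh X-\mathbb E\tanh^2X\quad\text{has the sign of }h-y\quad\text{and vanishes at }h=y. \tag{7}
$$

The same conditional identity and Gaussian integration by parts give
$$\psi'(y)=\mathbb E\operatorname{sech}^4\big(\sqrt y\,|\sqrt y+Z|\big).$$
Since $|\sqrt y+Z|$ increases stochastically with $y$, the function $\psi$ is increasing and strictly concave, with $\psi(0)=0$ and $\psi'(0)=1$. Thus $\chi(u)=\psi^{-1}(u)/u$ increases strictly from $1$ to $\infty$ on $(0,1)$.

Put $\Lambda=S\ln2$ and $\Psi(y)=\mathbb E\ln\cosh(y+\sqrt yZ)-y/2$. Then $\Psi'=\psi/2$ and $\Psi(y)=y\psi(y)/2-\Lambda(\psi(y))$. Also

$$
\Lambda(1)=\tfrac12\int_0^\infty(1-\psi(y))\,dy=\lim_{y\to\infty}\big(y/2-\Psi(y)\big)=\ln2. \tag{8}
$$

The ratio $\Lambda(q)/q^2=\frac12\int_0^1v\chi(qv)\,dv$ increases from $1/4$ to $\ln2$, which proves (2).

**Lemma 1.** *Let $B$ be symmetric with nonnegative entries, and let $\mathbf c\in[\delta,\infty)^N$ with $\delta>0$.*

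*(a) The equation $q=\psi(\mathbf c+Bq)$ has a unique solution $q(B,\mathbf c)\in[0,1]^N$, which is nondecreasing in $B$ and $\mathbf c$. The iterates $q^0=0$, $q^{n+1}=\psi(\mathbf c+Bq^n)$ satisfy $(1-\theta^n)q\le q^n\le q$, where $\theta=1-\psi(\delta)$.*

*(b) The solution is smooth and $\|\partial q/\partial\mathbf c\|\le1/\delta$. The function*
$$\Phi(B,\mathbf c)=\tfrac12\mathbf c\cdot q+\tfrac14q^{\mathsf T}Bq-\sum_i\Lambda(q_i)$$
*satisfies $\Phi(0,\mathbf c)=\sum_i\Psi(c_i)$ and*
$$d\Phi=\tfrac12q\cdot d\mathbf c+\tfrac14q^{\mathsf T}(dB)\,q. \tag{9}$$

*(c) As $c\downarrow0$, $q(B,c\mathbf1)$ decreases to the largest solution of $q=\psi(Bq)$. The convergence in the norm $N^{-1}\|\cdot\|_1$ is uniform in $B$ and $N$.*

*Proof.* (a) The iterates increase to a solution and lie below every solution $q$. If $q^n\ge(1-\epsilon)q$, concavity gives
$$q^{n+1}\ge\epsilon\psi(\mathbf c)+(1-\epsilon)q\ge(1-\theta\epsilon)q.$$
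This proves the rate and uniqueness. Monotonicity is inherited from the iterates.

(b) For any positive vector $q$, the arithmetic–geometric mean inequality gives

$$
x^{\mathsf T}Bx\le\sum_i\frac{(Bq)_i}{q_i}\,x_i^2. \tag{10}
$$

With $y=\mathbf c+Bq$, concavity gives $1/\psi'(y_i)\ge y_i/q_i$. Therefore
$$\operatorname{diag}\big(1/\psi'(y_i)\big)-B\succeq\operatorname{diag}(c_i/q_i)\succeq\delta I.$$
By the implicit function theorem, the inverse of the left side is $\partial q/\partial\mathbf c$. Equation (9) holds because the expression defining $\Phi$ is stationary in $q$.

(c) Iteration from any $x\in[0,1]^N$ with $x\le\psi(Bx)$ shows that $x\le q(B,c\mathbf1)$. This identifies the limit. For uniformity, let $q'\le q$ be the solutions for $c'<c$. Apply (10) with the pair $(q,q')$ in both orders and add. Since $(Bq)_i/q_i=\chi(q_i)-c/q_i$, we obtain
$$
\sum_i\big(\chi(q_i)-\chi(q_i')\big)(q_i^2-q_i'^2)\le\sum_i\Big(\frac c{q_i}-\frac{c'}{q_i'}\Big)(q_i^2-q_i'^2)\le cN .
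$$
All terms on the left are nonnegative. Those with $q_i-q_i'\ge\epsilon$ exceed a positive constant depending only on $\epsilon$. ∎

**Lemma 2.** *For $h\in\mathbb R^p$, $y\ge0$ and $\xi$ uniform on $\{\pm1\}^p$,*
$$
\mathbb E\ln\cosh(h\cdot\xi+\sqrt yZ)-y/2\le\Psi\big((2|h|-y)_+\big).
$$

*Proof.* Let $g(x)=\mathbb E\ln\cosh(x+\sqrt yZ)$. Its second derivative is a Gaussian convolution of $\operatorname{sech}^2$, so it is even and decreasing on $[0,\infty)$. Hence $g(\sqrt{\,\cdot\,})$ is concave, and $\mathbb Eg(h\cdot\xi)\le g(|h|)$.

Now move along the line $2|h|-y=b$. The derivative of $g(|h|)-y/2$ in $y$ is half the expression in (7). If $b\ge0$, the maximum is at $|h|=y=b$ and equals $\Psi(b)$. If $b<0$, it is at $h=0$, where it is at most $0$ by Jensen's inequality. ∎

## 2. Removing the largest hubs

Write $\xi_i=(\xi_i^1,\dots,\xi_i^p)$.

**Lemma 3.** *On any graph with $N$ vertices and $L$ edges,*
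$$
\mathbb E\max_s\Big|\sum_{(i,j)\in G}\xi_i\cdot\xi_j\,s_is_j\Big|\le3\big(L+\sqrt{pNL}\big).
$$

*Proof.* Number the vertices by decreasing degree. Let $s$ be any function of the patterns, and put $x_i=s_i\xi_i$ and $b_i=\mathbb E[x_i\mid x_1,\dots,x_{i-1}]$.

The law of $(x_1,\dots,x_n)$ has density at most $2^n$ with respect to the uniform law. A law on $\{\pm1\}^p$ with mean $b$ has relative entropy at least $|b|^2/2$. The chain rule therefore gives $\sum_{i\le n}\mathbb E|b_i|^2\le2n\ln2$ for every $n$. Summation by parts yields $\sum_ik_i\mathbb E|b_i|^2\le4L\ln2$. Now
$$
\mathbb E\sum_{i<j}A_{ij}x_i\cdot x_j=\mathbb E\sum_{i<j}A_{ij}b_i\cdot b_j+\mathbb E\sum_jb_j\cdot\sum_{i<j}A_{ij}(x_i-b_i).
$$
The first term is at most $2L\ln2$ in absolute value. The martingale differences $x_i-b_i$ are orthogonal, so the second is at most $\sqrt{2N\ln2}\sqrt{pL}$ in absolute value. Apply this to a maximizing and to a minimizing $s$. The maximum is nonnegative and the minimum is nonpositive, so adding the two bounds proves the claim. ∎

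Delete all edges that touch a neuron of degree above $DK$, and let $L'$ be their number. By Lemma 3, the expected free energy at any temperature changes by at most $3(L'/p+\sqrt{NL'/p})$. By (9), $\Phi(A/p,\mathbf c)$ changes by at most $L'/(2p)$. Under (D1), both errors are negligible compared with $N$ when $N\to\infty$ and then $D\to\infty$.

**In Sections 3–5, $D$ is fixed and $B$ is $1/p$ times the adjacency matrix of the truncated graph.** Its row sums are at most $C$. Counting closed walks and using (D2) gives
$$\operatorname{tr}B^2\le CN/p,\qquad\operatorname{tr}B^4=o(N/p).$$

Choose $\epsilon_N\to0$ so slowly that $\epsilon_N^{-4}\operatorname{tr}B^4=o(N/p)$. Let $P$ be the spectral projection of $B$ onto the eigenvalues of modulus above $\epsilon_N$. Let $U$ be the off-diagonal part of $BP$, and let $V=B-U$, which is the off-diagonal part of $B(I-P)$. Then

$$
\operatorname{rank}P=o(N/p),\quad\|U\|\le C,\quad\|U\|_F^2=o(N/p),\quad\|V\|\le2\epsilon_N,\quad\sum_jV_{ij}^2\le C/p. \tag{11}
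$$

## 3. Gaussian replacement of the cross-talk

For a symmetric matrix $M$ with zero diagonal, put
$$
X_M^\mu(s)=\sum_{i<j}M_{ij}\xi_i^\mu\xi_j^\mu s_is_j,\qquad X_M=\sum_{\mu\ge2}X_M^\mu .
$$
Let $Y(s)=\sum_{i<j}\sqrt{B_{ij}}\,g_{ij}s_is_j$, with new independent standard Gaussians $g_{ij}$. We compare three interactions:
$$
H=X_B^1+X_B,\qquad\widetilde H=X_B^1+Y+X_U,\qquad H^*=X_B^1+Y .
$$
The first is the Hopfield model. For $h,\sigma\in\mathbb R^N$, define
$$
f_T[H](h,\sigma)=T\,\mathbb E\ln\Big\{2^{-N}\sum_s\exp\frac1T\Big[H(s)+\sum_i(h_i\xi_i^1+\sigma_iz_i)s_i\Big]\Big\},
$$
and likewise for the other two. At $T=0$ take the expected maximum. These functions are convex in $(h,\sigma)$.

**Proposition 4.** *For each fixed $T\ge0$, $f_T[H]=f_T[\widetilde H]+o(N)$ uniformly in $(h,\sigma)$.*

*Proof.* Since $|f_T-f_0|\le TN\ln2$, we may assume $T>0$. Let $u(s)$ and $v(s)$ be the gradients of $X_U(s)$ and $X_V(s)$ in the pattern entries. Thus $v_{i\mu}(s)=s_i\sum_jV_{ij}\xi_j^\mu s_j$, which does not involve $\xi_i^\mu$.

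*Uniform estimates.* Each inner product of two such gradients has the form $\sum_\mu(\xi^\mu)^{\mathsf T}M\xi^\mu$. Here $M$ is a product of two matrices from $\{U,V\}$ and of diagonal sign matrices. By Hanson–Wright and a union bound over $(s,s')$, the largest deviation from the mean has expectation at most $C\max_M(\sqrt{Np}\,\|M\|_F+N\|M\|)$. By (11), this is $O(N)$ always, and $o(N)$ when one factor is $V$.

The mean of $v(s)\cdot v(s')$ is $(p-1)\sum_{ij}V_{ij}^2s_is_js_i's_j'$. We have $pB_{ij}^2=B_{ij}$ and
$$p\sum_{ij}|V_{ij}^2-B_{ij}^2|\le p\|U\|_F\|V+B\|_F=o(N).$$
The means involving $u$ are $o(N)$ by Cauchy–Schwarz. Consequently,

$$
v(s)\cdot v(s')=\sum_{ij}B_{ij}s_is_js_i's_j'+o(N),\qquad v(s)\cdot u(s')=o(N),\qquad|u(s)|^2=O(N), \tag{12}
$$

where each error bound holds for the expected maximum over $s,s'$.

Fix $\tau>0$. The distance from $v(s)$ to the cube $[-\tau,\tau]^{N(p-1)}$ is a convex, $\|V\|$-Lipschitz function of the patterns. Its second moment is at most $\tau^{-2}\sum_{i,\mu}\mathbb Ev_{i\mu}^4\le CN/(\tau^2p)$. Talagrand's inequality and a union bound give

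$$
\mathbb E\max_s\sum_{i,\mu}\big(|v_{i\mu}(s)|-\tau\big)_+^2=o(N). \tag{13}
$$

*Integration by parts for signs.* Interpolate with
$$H_t=X_B^1+X_U+\sqrt t\,X_V+\sqrt{1-t}\,Y.$$
Fix $(i,\mu)$ and all disorder except $\xi=\xi_i^\mu$. This sign enters the exponent as $\xi w$, where $w=(u_{i\mu}+\sqrt t\,v_{i\mu})/T$. Let $\nu_\pm$ be the two Gibbs measures and $\nu$ their average. Then $\nu_\pm=(1\pm\vartheta)\nu$, where $\vartheta=\tanh(w+\text{const})$ and $\nu(\vartheta)=0$. A direct calculation gives
$$
\mathbb E_\xi\big[\xi\,\nu_\xi(v_{i\mu})-\operatorname{Cov}_{\nu_\xi}(v_{i\mu},w)\big]=\nu(v_{i\mu}\varrho),\qquad\varrho=\vartheta-w+\nu(w)+\vartheta\,\nu(w\vartheta).
$$

Take norms with respect to $\nu$. As $\vartheta$ is a centered 1-Lipschitz function of $w$, we have $\|\vartheta\|_2\le\|w\|_2$, and so $\|\varrho\|_2\le3\|w\|_2$. Between two configurations, $w-\vartheta$ changes by at most $|w-w'|(|\vartheta|+|\vartheta'|)$. Averaging over both configurations gives $\|\varrho\|_1\le5\|w\|_2^2$. Hence
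$$
|\nu(v_{i\mu}\varrho)|\le5\tau\|w\|_2^2+3\big\|(|v_{i\mu}|-\tau)_+\big\|_2\|w\|_2 .
$$
By (12), (13) and Cauchy–Schwarz, the expected sum of these errors over $(i,\mu)$ is at most $C\tau N+o(N)$. Since $\tau$ is arbitrary, it is $o(N)$, uniformly in $t$.

*Conclusion.* We have $X_V=\frac12\sum_{i,\mu}\xi_i^\mu v_{i\mu}$. Using (12),
$$
\mathbb E\langle X_V\rangle_t=\frac{\sqrt t}{2T}\sum_{ij}B_{ij}\big(1-\mathbb E\langle s_is_j\rangle_t^2\big)+o(N).
$$
Gaussian integration by parts gives the same expression for $\mathbb E\langle Y\rangle_t$, with $\sqrt{1-t}$ in place of $\sqrt t$ and no error. Thus $\frac d{dt}f_T[H_t]=o(N)/\sqrt t$, and we integrate over $t$. ∎

## 4. Upper bound by a maximum principle

Define
$$
\mathcal G(h,\sigma)=\tfrac14\mathbf1^{\mathsf T}B\mathbf1+\tfrac12|\sigma|^2+\Phi(B,2h-\sigma^2).
$$

**Proposition 5.** *Uniformly over $h,\sigma$ with bounded entries and $2h_i>\sigma_i^2$ for all $i$,*
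$$f_1[\widetilde H](h,\sigma)\le\mathcal G(h,\sigma)+o(N).$$

*Proof.* Since $|X_V^1|\le\|V\|N$, we may replace $X_B^1$ by $X_U^1$. We also allow vector fields $h_i\in\mathbb R^p$. Write $x=(h,\sigma)$ and $\mathbf X(s)=(\xi_is_i,\,z_is_i)_{i\le N}$, and set
$$
\mathcal F(t,x)=\ln\Big\{2^{-N}\sum_s\exp\big[\sqrt t\,Y+t(X_U^1+X_U)+x\cdot\mathbf X\big]\Big\},\qquad F=\mathbb E\mathcal F .
$$
Put $a_i=\mathbb E\,\xi_i\langle s_i\rangle\in\mathbb R^p$ and $Q_i=\mathbb E\langle s_i\rangle^2$. Bessel's inequality gives $|a_i|\le1$. We have $\nabla_{h_i}F=a_i$, $\partial_{\sigma_i}F=\sigma_i(1-Q_i)$ and

$$
\partial_tF=\frac14\sum_{ij}B_{ij}\big(1-\mathbb E\langle s_is_j\rangle^2\big)+\frac12\sum_{ij}U_{ij}\,\mathbb E\,\xi_i\cdot\xi_j\langle s_is_j\rangle. \tag{14}
$$

*Step 1: a test function.* Fix $\delta\in(0,1)$. In this proof, only constants written $C_\delta$ depend on $\delta$. Let
$$
\rho(y)=\delta+\delta\ln(1+e^{y/\delta}),\qquad\omega(\sigma)=\sigma^2-(|\sigma|-1/\delta)_+^2,\qquad c_i=\rho\Big(2\sqrt{|h_i|^2+\delta^2}-\omega(\sigma_i)\Big),
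$$
and
$$
\varphi(t,x)=\frac t4\mathbf1^{\mathsf T}B\mathbf1+\frac12|\sigma|^2+\Phi(tB,\mathbf c)+\frac\delta2\big(|h|^2+|\sigma-\mathbf1|^2\big).
$$
Each $c_i$ is at least $\delta$, depends only on $(h_i,\sigma_i)$, and has a gradient that is bounded and Lipschitz with constant $C_\delta$. By Lemma 1(b), $\nabla_x\varphi$ is $C_\delta$-Lipschitz.

Since $c_i\ge(2|h_i|-\sigma_i^2)_+$, Lemma 2 shows that $F(0,\cdot)\le\varphi(0,\cdot)$, even without the last term of $\varphi$. The expected maxima of $|Y|$ and $|X_U^1+X_U|$ are at most $CN$, by Gaussian tails and Hanson–Wright. As $\varphi$ increases with $t$,

$$
F-\varphi\le CN-\tfrac\delta2\big(|h|^2+|\sigma-\mathbf1|^2\big). \tag{15}
$$

Fix $\kappa>0$, and suppose that $F-\varphi-\kappa tN$ is positive somewhere with $t\in[0,1]$. By (15) it attains its maximum at a point $(t,x)$. At this point $t>0$, $\delta|x|^2\le CN$, $\nabla_xF=\nabla_x\varphi$, and

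$$
\partial_tF\ge\partial_t\varphi+\kappa N,\qquad F(t,x+v)\le F(t,x)+v\cdot\nabla_xF+C_\delta|v|^2\quad\text{for all }v. \tag{16}
$$

We work at this point from now on. Let $q=q(tB,\mathbf c)$ and $r_i=\rho'q_i\in[0,q_i]$, with $\rho'$ evaluated at the argument defining $c_i$. Stationarity in $h_i$ gives $|a_i|\le r_i+\delta|h_i|$.

Only the last term of $\varphi$ fails to be even in $\sigma_i$, and $F$ is even in $\sigma_i$. Hence $\sigma_i\ge0$. If $\sigma_i\le1/\delta$, stationarity reads $\sigma_i(Q_i-r_i+\delta)=\delta$. If $\sigma_i>1/\delta$, then $\sigma_i(1-Q_i)=\mathbb Ez_i\langle s_i\rangle\le1$ gives $Q_i\ge1-\delta$. In both cases,

$$
\sigma_i\ge\delta/2,\qquad Q_i\ge r_i-\delta,\qquad|a_i|\le r_i+\delta|h_i|. \tag{17}
$$

*Step 2: concentration at the maximum.* Let $\overline{\mathbf X}=\mathbb E\langle\mathbf X\rangle=\nabla_xF$. We claim that every deterministic orthogonal projection $\Pi$ of rank $o(N)$ satisfies

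$$
\mathbb E\big\langle|\Pi(\mathbf X-\overline{\mathbf X})|^2\big\rangle=o(N). \tag{18}
$$

For $|v|\le\sqrt N$, regard $f=\mathcal F(t,x+v)$ as a function of the disorder $(g,z,\xi)$. It is convex in each sign separately, because $U$ has zero diagonal. Its gradient obeys $|\nabla f|^2\le C_\delta N+2\max_s|u(s)|^2$, where $u$ now includes $\mu=1$. By Hanson–Wright, $\ln\mathbb Ee^{|\nabla f|^2/C}\le C_\delta N$.

For $\lambda>0$, the log-Sobolev inequality and the variational formula for entropy then give
$$
\operatorname{Ent}(e^{\lambda f})\le C\lambda^2\big[\operatorname{Ent}(e^{\lambda f})+C_\delta N\,\mathbb Ee^{\lambda f}\big].
$$
For $\lambda$ below a constant $\lambda_0$, the first term on the right can be absorbed. Herbst's argument yields

$$
\ln\mathbb Ee^{\lambda(f-\mathbb Ef)}\le C_\delta\lambda^2N\qquad(0<\lambda\le\lambda_0). \tag{19}
$$

Fix $\tau\in(0,1)$. Take a $\frac12$-net of the unit sphere in the range of $\Pi$, of size $e^{o(N)}$, and scale it by $\tau\sqrt N$. Call the result $\mathcal N$. For $v\in\mathcal N$, (16) gives
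$$
\ln\big\langle e^{v\cdot(\mathbf X-\overline{\mathbf X})}\big\rangle\le C_\delta\tau^2N+(\mathcal F-F)(t,x+v)-(\mathcal F-F)(t,x).
$$
By (19), the expected maximum of the middle term over $\mathcal N$ is $o(N)$. The last term has mean zero. Jensen's inequality now gives
$$
\frac{\tau\sqrt N}2\,\mathbb E\big\langle|\Pi(\mathbf X-\overline{\mathbf X})|\big\rangle\le\mathbb E\ln\sum_{v\in\mathcal N}\big\langle e^{v\cdot(\mathbf X-\overline{\mathbf X})}\big\rangle\le C_\delta\tau^2N+o(N).
$$
Letting $\tau\downarrow0$ shows that the first moment is $o(\sqrt N)$.

For a unit vector $v$ and fixed $s$, the variable $v\cdot\mathbf X(s)$ is 1-sub-Gaussian. A union bound over the net and over $s$ gives $\mathbb E\max_s|\Pi\mathbf X(s)|^3\le CN^{3/2}$. Interpolation between the first and third moments proves (18).

*Step 3: the patterns.* Apply (18) with $\Pi$ acting as $P$ on each of the $p$ vectors $(\xi_i^\mu s_i)_i$. This projection has rank $o(N)$. We also have $p\operatorname{tr}(BP)=o(N)$, $\|B-BP\|\le\epsilon_N$ and $\sum_i|a_i|^2\le N$. Therefore

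$$
\sum_{ij}U_{ij}\,\mathbb E\,\xi_i\cdot\xi_j\langle s_is_j\rangle=\sum_{ij}B_{ij}\,a_i\cdot a_j+o(N). \tag{20}
$$

*Step 4: the noise.* Put $\zeta_i(s)=z_is_i/\sigma_i$. Its mean is $\bar\zeta_i=1-Q_i$. Apply (18) to the coordinates $z_is_i$, with $\Pi$ the projection onto the range of $\operatorname{diag}(1/\sigma_i)P$. Since $\sigma_i\ge\delta/2$, we get $\mathbb E\langle|P(\zeta-\bar\zeta)|^2\rangle=o(N)$ and $\mathbb E\langle|\zeta|^2\rangle\le C_\delta N$. Consequently,

$$
\mathbb E\big\langle\zeta(s)^{\mathsf T}B\,\zeta(s')\big\rangle=\bar\zeta^{\mathsf T}B\bar\zeta+o(N), \tag{21}
$$

both when $s'=s$ and when $s'$ is an independent replica.

Write $b_i=\langle s_i\rangle$ and $\Gamma_{ij}=\langle s_is_j\rangle-b_ib_j$. For $i\ne j$, integration by parts in $z_i$ and $z_j$ gives
$$
\frac{\mathbb E\,z_iz_j\langle s_is_j\rangle}{\sigma_i\sigma_j}=\mathbb E\big[(1-b_i^2)(1-b_j^2)-\Gamma_{ij}^2\big],
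$$
$$
\frac{\mathbb E\,z_iz_jb_ib_j}{\sigma_i\sigma_j}=\mathbb E\big[(1-b_i^2)(1-b_j^2)+\Gamma_{ij}^2-4b_ib_j\Gamma_{ij}\big].
$$
Define
$$\Theta_{ij}=b_i^2b_j^2-\Gamma_{ij}^2,\qquad\Theta'_{ij}=b_i^2b_j^2+\Gamma_{ij}^2-4b_ib_j\Gamma_{ij}.$$
The two cases of (21) say that $\sum_{ij}B_{ij}\mathbb E\Theta_{ij}$ and $\sum_{ij}B_{ij}\mathbb E\Theta'_{ij}$ both equal $Q^{\mathsf T}BQ+o(N)$. Moreover,
$$\langle s_is_j\rangle^2=\tfrac32\Theta_{ij}-\tfrac12\Theta'_{ij}+3\Gamma_{ij}^2.$$
Since $B_{ij}\ge0$, we conclude that

$$
\sum_{ij}B_{ij}\,\mathbb E\langle s_is_j\rangle^2\ge Q^{\mathsf T}BQ-o(N). \tag{22}
$$

*Step 5: contradiction.* Insert (17), (20) and (22) into (14), and use $\delta\sum_i|h_i|\le C\sqrt\delta N$. This gives
$$
\partial_tF\le\tfrac14\mathbf1^{\mathsf T}B\mathbf1-\tfrac14r^{\mathsf T}Br+\tfrac12r^{\mathsf T}Br+C\sqrt\delta N+o(N)\le\partial_t\varphi+C\sqrt\delta N+o(N).
$$
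The last step uses $0\le r\le q$ and (9). For $\kappa=2C\sqrt\delta$ and large $N$, this contradicts (16). Hence $F(1,\cdot)\le\varphi(1,\cdot)+2C\sqrt\delta N$ everywhere.

Finally, take fields as in the statement, directed along the first pattern. For small $\delta$ we have $|c_i-(2h_i-\sigma_i^2)|\le4\delta$, so $\varphi(1,\cdot)\le\mathcal G+C\delta N$. Let $\delta\downarrow0$. ∎

## 5. Lower bound by message passing

**Proposition 6.** *Fix $c>0$ and put $x_c=(c\mathbf1,\sqrt c\,\mathbf1)$. Then $f_1[H^*](x_c)\ge\mathcal G(x_c)-o(N)$.*

*Proof.* Write $\xi$ for $\xi^1$. For $t\in(0,1]$, consider the observations
$$
O_{ij}=O_{ji}=tB_{ij}\xi_i\xi_j+\sqrt{tB_{ij}}\,g_{ij},\qquad O_i=c\,\xi_i+\sqrt c\,z_i .
$$
The posterior law of $\xi$ is the Gibbs measure with exponent $\sum_{i<j}O_{ij}s_is_j+\sum_iO_is_i$. Its free energy, normalized as $f_1$, equals $N(\Psi(c)+c/2)$ at $t=0$ and $f_1[H^*](x_c)$ at $t=1$. Bayes' rule gives $\mathbb E\xi_i\xi_j\langle s_is_j\rangle=\mathbb E\langle s_is_j\rangle^2$, so the derivative in $t$ is $\frac14\sum_{ij}B_{ij}(1+\mathbb E\langle s_is_j\rangle^2)$. By (9) and bounded convergence, it suffices to show for each $t$ that

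$$
\mathbb E\langle s_is_l\rangle^2\ge q_iq_l-o(1)\quad\text{uniformly in }i\ne l,\qquad q=q(tB,c\mathbf1). \tag{23}
$$

For a set $\Omega$ of neurons and $i\notin\Omega$, define
$$
x^0_{i,\Omega}=0,\qquad x^{n+1}_{i,\Omega}=\tanh\Big(O_i+\sum_{j\notin\Omega\cup\{i\}}O_{ij}\,x^n_{j,\Omega\cup\{i\}}\Big).
$$
The message $x^n_{i,\Omega}$ uses no observation that touches $\Omega$. The joint law of the variables $\xi_ix^n_{i,\Omega}$ does not depend on $\xi$, so we compute with $\xi=\mathbf1$.

First, for $l\ne i$,

$$
\mathbb E\big(x^n_{i,\Omega}-x^n_{i,\Omega\cup\{l\}}\big)^2\le C_n/p. \tag{24}
$$

Indeed, the two arguments of $\tanh$ differ by one term of second moment at most $2/p$, and by a sum $\sum_jO_{ij}\Delta_j$. The $\Delta_j$ are differences of the same kind at level $n-1$, and they are independent of $(O_{ij})_j$. As the row sums of $B$ are bounded, the sum has second moment at most $C\max_j\mathbb E\Delta_j^2$. Induction gives (24).

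Second, let $q^n$ be the iterates of Lemma 1. Set $y^0=0$ and $y^{n+1}=c\mathbf1+tBq^n$, so that $q^n=\psi(y^n)$. We claim that for fixed $n$ and bounded $|\Omega|$, uniformly in distinct $i,l\notin\Omega$, each joint moment of $(x^n_{i,\Omega},x^n_{l,\Omega})$ is within $o(1)$ of that of
$$\Big(\tanh\big(y_i^n+\sqrt{y_i^n}\,Z\big),\ \tanh\big(y_l^n+\sqrt{y_l^n}\,Z'\big)\Big),$$
with $Z,Z'$ independent standard Gaussians.

This is clear for $n=0$. Assume it at level $n$, and let $\Omega'=\Omega\cup\{i,l\}$. By (7) and $B_{ij}\le1/p$, a variance calculation shows that
$$\sum_{j\notin\Omega'}B_{ij}\,x^n_{j,\Omega'}\quad\text{and}\quad\sum_{j\notin\Omega'}B_{ij}\,(x^n_{j,\Omega'})^2$$
both equal $(Bq^n)_i+o(1)$ in $L^2$. The same holds for $l$. By (24), we may replace the two messages at level $n+1$ by $x^{n+1}_{i,\Omega\cup\{l\}}$ and $x^{n+1}_{l,\Omega\cup\{i\}}$. Given the messages $x^n_{j,\Omega'}$, their arguments are independent Gaussians. The first has mean and variance $y_i^{n+1}+o(1)$, and the second has mean and variance $y_l^{n+1}+o(1)$. This proves the claim.

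Return to general $\xi$ and put $x_i=x^n_{i,\varnothing}$. Since $\langle s_is_l\rangle$ is the conditional mean of $\xi_i\xi_l$,
$$
\mathbb E\langle s_is_l\rangle^2\ge2\,\mathbb E\,\xi_i\xi_lx_ix_l-\mathbb E\,x_i^2x_l^2=q_i^nq_l^n-o(1).
$$
Letting $n\to\infty$ with Lemma 1(a) proves (23). ∎

## 6. Proof of Theorem 1

The term $X_U$ has mean zero and is independent of $H^*$ and the cue. Jensen's inequality gives $f_1[H^*]\le f_1[\widetilde H]$. By Propositions 4–6,

$$
f_1[H^*]\le f_1[H]+o(N)\le\mathcal G+o(N),\qquad\text{with equality up to }o(N)\text{ at }x_c. \tag{25}
$$

By Section 2, the comparison between $f_1[H]$ and $\mathcal G$ also holds on the untruncated graph, with $B=A/p$.

**Part (a).** Let $v\in[-1,1]^{2N}$ and let $\tau>0$ be small. Convexity, (25) and Lemma 1(b) give
$$
\tau\,v\cdot\nabla f_1[H](x_c)\le\mathcal G(x_c+\tau v)-\mathcal G(x_c)+o(N)\le\tau\,v\cdot\nabla\mathcal G(x_c)+C\tau^2N+o(N).
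$$
The two gradients therefore differ by $o(N)$ in $\ell^1$. Write $q^c=q(A/p,c\mathbf1)$. The $h_i$-derivatives are $m_i$ and $q_i^c$. The $\sigma_i$-derivatives are $\sqrt c\,(1-\mathbb E\langle s_i\rangle^2)$ and $\sqrt c\,(1-q_i^c)$. Since $e_i=1-2m_i+\mathbb E\langle s_i\rangle^2$,
$$
\sum_i\big(|m_i-q_i^c|+|e_i-(1-q_i^c)|\big)=o(N).
$$
Lemma 1(c) lets us send $c$ to zero.

Removing the cue changes the free energy by at most $(c+\sqrt c)N$, and changes $\mathcal G$ by at most $cN$. This gives the formula at $c=0$.

**Part (b).** The preceding argument applies equally to $H^*$ on the truncated graph. Its Gibbs mean is the posterior mean. Hence, for each fixed $c'>0$, the minimum mean-square errors for estimating $\xi_i^1$ from the observations of Section 5, with $t=1$ and cue strength $c'$, satisfy

$$
\sum_{i\in\mathcal I}\mathrm{mmse}_i(c')\ge\sum_{i\in\mathcal I}(1-q_i^{c'})-o(N) \tag{26}
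$$

uniformly over sets $\mathcal I$ of neurons. Here we used that truncation can only decrease $q$.

Fix $T\ge0$ and $c>0$. Let $v$ have components $(2,\,T/\sqrt c)$ at the neurons of $\mathcal I$ and zero elsewhere. In either model $H$ or $\widetilde H$, the derivative of $f_T$ along $v$ is
$$
\sum_{i\in\mathcal I}\Big[2m_i+\frac{\sigma_i}{\sqrt c}\big(1-\mathbb E\langle s_i\rangle^2\big)\Big].
$$
This remains true at $T=0$, where $\langle s_i\rangle^2=1$. At $x_c$ it equals $\sum_{i\in\mathcal I}(2-e_i)$. On the segment from $x_c$ to $x_c+\tau v$, it has the same form up to an error $C\tau N$.

On that segment, the fields have signal-to-noise ratios $h_i^2/\sigma_i^2\le c'=c+C\tau$. The Gibbs mean of $\widetilde H$ is a function of these fields, of the $O_{ij}$, and of $\xi^2,\dots,\xi^p$. The last are independent of everything else. This Gibbs mean is therefore an estimator subject to (26). Lemma 1(b) gives $\|q^{c'}-q^c\|_1\le C\tau N$. It follows that
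$$
f_T[\widetilde H](x_c+\tau v)-f_T[\widetilde H](x_c)\le\tau\sum_{i\in\mathcal I}(1+q_i^c)+C\tau^2N+o(N),
$$
where $C$ depends only on $c$ and $T$.

Proposition 4 and Section 2 transfer this bound to the original Hopfield model, with an additional error $\varepsilon_DN$, where $\varepsilon_D\to0$ as $D\to\infty$. In that model, convexity bounds the increment below by $\tau\sum_{i\in\mathcal I}(2-e_i)$. Thus
$$
\sum_{i\in\mathcal I}(1-q_i^c-e_i)\le C\tau N+\big(\varepsilon_DN+o(N)\big)/\tau .
$$
Choose $\mathcal I=\{i:e_i<1-q_i^c\}$. Let $N\to\infty$, $D\to\infty$, $\tau\downarrow0$ and $c\downarrow0$, in this order. ∎

## 7. Proof of Theorem 2

For $c>0$, equation (9) gives
$$
-\frac d{dp}\big[p\,\Phi(A/p,c\mathbf1)\big]=\sum_i\Lambda(q_i^c)-\frac c2\sum_iq_i^c .
$$
Since $\psi(y)\le y$, the solution of (3) satisfies $q_i\le k_i/p$, and it vanishes for $p>\max_ik_i$. Integrate up to such a value and let $c\downarrow0$. This yields

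$$
\int_p^\infty\sum_i\Lambda\big(q_i(p')\big)\,dp'=\frac12\sum_{(i,j)\in G}q_i(p)q_j(p)-p\sum_i\Lambda\big(q_i(p)\big). \tag{27}
$$

Fix $u\in(0,1)$. For small $p$, the vector $x$ equal to $u$ on all non-isolated vertices, and zero elsewhere, satisfies $x\le\psi(Ax/p)$. Hence $q_i(p)\to1$ on those vertices as $p\downarrow0$. The right side of (27) tends to $L/2$, which proves (4).

Now let
$$\bar S_N(\alpha)=\frac1N\sum_iS\big(q_i(\lceil\alpha K\rceil)\big).$$
This function is nonincreasing and takes values in $[0,1]$. By Helly's theorem it converges everywhere along a subsequence, say to $\bar S$. By Theorem 1(a) and the uniform continuity of $S$, a dilute sequence is convergent exactly when $\bar S_N$ converges everywhere, and then $\eta(\alpha)=2\alpha\bar S(\alpha)$. Theorem 1(b) gives the inequality at other temperatures.

By (4) and monotonicity, $\int_0^\infty\bar S_N\,d\alpha=1/(4\ln2)+O(1/K)$. By (27),
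$$
\int_b^\infty\bar S_N\,d\alpha\le\frac1{4NK\ln2}\sum_ik_i\min\Big(1,\frac{k_i}{bK}\Big).
$$
Under (D1), the right side vanishes as $N\to\infty$ and then $b\to\infty$. Bounded convergence on $[0,b]$ now gives $\int_0^\infty\bar S\,d\alpha=1/(4\ln2)$, which is (5). ∎

## 8. The Chung–Lu and static models

We prove the Corollary. The weights $W_i=Nw_i$ are uniformly integrable, since their laws and their means converge. For deterministic $x\in[0,1]^N$,

$$
\frac1N\sum_i\mathbb E_G\Big|\frac{(Ax)_i}K-W_i\sum_jw_jx_j\Big|\longrightarrow0. \tag{28}
$$

Indeed, $(Ax)_i/K$ has standard deviation at most $\sqrt{W_i/K}$. The average bias is at most
$$N^{-2}\sum_{ij}W_iW_j\min(1,KW_iW_j/N)+N^{-2}\sum_iW_i^2=o(1).$$

Taking $x=\mathbf1$ shows that the mean degree is $(1+o(1))K$ and gives (D1). It also shows that only $o(N)$ neurons have both $k_i\le DK$ and $W_i>2D$. Each of these lies on at most $(DK)^3$ of the cycles counted in (D2). The neurons with $W_i\le2D$ span $O(K^4)=o(NK^3)$ four-cycles in expectation. Thus the graphs are dilute in probability, and Theorem 1 applies by passing to almost surely convergent subsequences.

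Put $\mu_0=0$ and $\mu_{n+1}=\mathbb E[W\psi(c+W\mu_n/\alpha)]$. By induction, the iterate $q^{n+1}$ is within $o(N)$ in $\ell^1$ of the vector $(\psi(c+W_i\mu_n/\alpha))_i$. The induction uses (28), together with the fact that, by (D1), multiplication by $A/p$ maps bounded vectors of $\ell^1$ norm $o(N)$ to vectors of $\ell^1$ norm $o(N)$. Lemma 1(a) lets us send $n\to\infty$. By concavity, $\lim_n\mu_n$ is the unique fixed point of the scalar recursion, and it decreases to $m(\alpha)$ as $c\downarrow0$. This proves the formulas for the overlap and the efficiency.

The function $M(x)=\mathbb E[W\psi(Wx)]$ is strictly concave, with $M(0)=0$ and $M'(0+)=\mathbb EW^2$. This gives the threshold. The positive branch is parametrized by $m=M(x)$ and $1/\alpha=x/M(x)$. Using Fubini's theorem and (8),
$$
\int_0^\infty(1-m^2)\frac{d\alpha}{\alpha^2}=\int\frac x{M}\,d(M^2)=2\int_0^\infty(1-M(x))\,dx=2\int_0^\infty(1-\psi(y))\,dy=4\ln2 .
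$$
Since $1-m^2=4n_e(1-n_e)$, this is (6). ∎

## 9. Proof of Theorem 3

**Part (a).** The function $\eta(\alpha)/\alpha$ is nonincreasing. The interval $(0,a)$ therefore contributes at least $\eta_*$ to (5), and the interval $(a,Ra)$ contributes at least $\eta_*\ln R$.

**Part (b).** For $\ell>0$, let $w_0=(1-e^{-\ell})/\ell$, and let $W$ have density $w^{-2}/\ell$ on $[w_0,w_0e^\ell]$. Then $\mathbb EW=1$.

Regular graphs without four-cycles exist for every degree. Take disjoint unions of them, with multiplicities chosen so that $K\to\infty$ and the ratios $k_i/K$ are bounded and converge in law to $W$. This sequence is dilute. On a module of degree $k$, the solution of (3) is the constant $u(p/k)$, where $u(x)$ is the largest root of $u=\psi(u/x)$. The function $u$ is continuous and vanishes for $x\ge1$. By (4), $\int_0^1S(u(x))\,dx=1/(4\ln2)$.

Choose $a=w_0$ and $e^\ell=R\ln R$. For $a\le\alpha\le Ra$,
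$$
\eta(\alpha)=2\alpha\,\mathbb ES\big(u(\alpha/W)\big)=\frac2\ell\int_{\alpha e^{-\ell}/a}^{\alpha/a}S(u(x))\,dx\ge\frac2\ell\Big(\frac1{4\ln2}-\frac1{\ln R}\Big)=\frac{1-o(1)}{2\ln2\,\ln R}.
$$

For the Chung–Lu network, take $\ell=2\ln R$ and parametrize the positive branch by $w_0m/\alpha=e^{-v}$. The Corollary gives
$$
m=\frac1\ell\int_{e^{-v}}^{e^{\ell-v}}\psi(y)\,\frac{dy}y,\qquad\eta=\frac{2m}\ell\int_{e^{-v}}^{e^{\ell-v}}S(\psi(y))\,\frac{dy}{y^2}.
$$
Integration by parts gives $\int_0^\infty S(\psi(y))y^{-2}dy=1/(2\ln2)$. Let $v$ range over $[\sqrt\ell,\ \ell/2+2\sqrt\ell]$. Then $m=1-v/\ell+O(1/\ell)\ge\frac12-o(1)$, so $\eta\ge(1-o(1))/(4\ln2\,\ln R)$. Meanwhile $\alpha=w_0me^v$ covers an interval of ratio at least $R$.

**Part (c).** By (2), $S(q_i)\le\min(1,k_i^2/p^2)$. Separating the neurons with $k_i\ge wK$ from the rest gives
$$
\eta(\alpha)\le2\alpha\liminf_N\frac{\#\{i:k_i\ge wK\}}N+\frac{2w}\alpha .
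$$
Taking $\alpha=4w/\eta_*\in[a,Ra]$ proves the lower bound. The upper bound is Markov's inequality. ∎
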